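\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\MDA}{\mathrm{MDA}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[One point of the ME plot]{When does One Point of the Mean Excess Plot
Determine the Tail?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drawn in units of the median excess, the mean excess plot is free of location
and scale. If its leftmost point converges, must the distribution lie in a
maximal domain of attraction? We find all distributions for which this point
converges, with no prior assumptions and along any one sequence of thresholds.
The answer is yes at every limiting height but two. Height $1$ also admits the
boundary case of shape parameter $-\infty$. Height $0.8633\ldots$ admits an
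infinite dimensional family of oscillating tails. Every other quantile of the
excesses, used in place of the median, likewise has exactly one oscillatory
height. It is the height of the Gumbel domain only for the quantile of order
$1-e^{-2}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Excesses over a high threshold are usually modeled by a generalized Pareto
distribution (GPD), whose tail is $(1+\xi x/\beta)^{-1/\xi}$. When the shape
parameter satisfies $\xi<1$, the mean excess (ME) function
$M(u)=E[X-u\mid X>u]$ of this distribution is linear. One therefore checks the
model by plotting the empirical version $\hat M$ at the order statistics
$X_{(1)}\ge\dots\ge X_{(n)}$ of an iid sample from $F$ and looking for a line.

Ghosh and Resnick \cite{GR10} proved that the normalized plot of the top $k$
observations tends to a line when $F$ is in the maximal domain of attraction
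$\MDA(\xi)$ with $\xi<1$, and in \cite{GR11} they gave partial converses. These
converses make no use of linearity. Their hypotheses concern only the leftmost
point of the plot. However, the normalization of that point differs among the
three extreme value types, and for two of them it involves a quantity that is not
observed. This suggests a question. Suppose we see one point of the plot, in
units supplied by the data and without knowing the type. What does its
convergence say about $F$?

Fix $0<p<1$ and integers $1\le l_n\le k_n$ with $l_n/k_n\to p$. The height of the
leftmost point, in units of the empirical $(1-p)$-quantile of the excesses, is
\begin{equation}\label{eq:Rn}
 R_n=R_n(p):=\frac{\frac1k\sum_{i=1}^k\big(X_{(i)}-X_{(k+1)}\big)}
 {X_{(l)}-X_{(k+1)}},
\end{equation}
with $R_n=\infty$ if the denominator vanishes. The numerator is the one used in
\cite{GR11}. It equals $\hat M(X_{(k+1)})$ unless there is a tie at the
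threshold. For a GPD with $\xi<1$ the limit of $R_n$ is
\[
 c_p(\xi):=\frac{\xi}{(1-\xi)(p^{-\xi}-1)},\qquad c_p(0):=\frac1{\log(1/p)}.
\]

We show that any finite weak limit of $R_n$ is a constant $c$, and that $F$ then
belongs to $\MDA(\xi)$ for a solution of $c_p(\xi)=c$, unless $c$ is one of two
numbers. The first is $c=1=c_p(-\infty)$, and the extra distributions there are
just those of shape parameter $-\infty$. The second is
\begin{equation}\label{eq:star}
 c_*:=c_p(\xi_*)=\frac{1-2\xi_*}{2-2\xi_*},\qquad\text{where }\xi_*
 \text{ solves}\quad\int_0^{\log(1/p)}e^{-\xi y}\,dy=2 .
\end{equation}
The solution is unique and satisfies $p^{\xi_*}=1-2\xi_*$. At height $c_*$ the
ratio \eqref{eq:Rn} is blind to infinitely many frequencies of oscillation in the
tail, and we describe all the distributions that result.

For the median, $\xi_*\approx-2.660$ and $c_*\approx0.8634$. For $p=e^{-2}$ we get
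$\xi_*=0$ and $c_*=1/2$, and there is a simple example. Let $Y$ be standard
exponential and let $\tau\approx4.493$ solve $\tan\tau=\tau$. Over every threshold,
the excess of
\[
 X=Y+\tfrac15\sin(\tau Y)
\]
has mean exactly half its $(1-e^{-2})$-quantile, just as for $Y$. Yet $X$ is in no
domain of attraction.

\subsection{Background}
The converses in \cite{GR11} assume that the numerator of \eqref{eq:Rn}, suitably
divided, tends in probability to a positive constant for \emph{every}
intermediate sequence $k_n$. They run as follows.
\begin{itemize}
\item Division by $X_{(k+1)}$ gives the Fr\'echet domain, provided $F$ has a moment
of order greater than one.
\item Division by $\kappa-X_{(k+1)}$, with $\kappa$ constant, gives the Weibull
domain.
\item Division by a nonrandom slowly varying function of $n/k$ gives the Gumbel
domain, provided $EX^+<\infty$.
\end{itemize}
The third divisor is a substitute for the median excess, which the authors were
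unable to treat. That problem is the case $p=1/2$, $c=1/\log2$ of Theorem
\ref{thm:generic}. (The height is printed as $1$ in \cite{GR11}. Das and Ghosh
\cite{DG} take $p=1/e$, for which it does equal $1$.)

The prototype of such results is Mason's converse for the Hill estimator
\cite{Mason}; see \cite[Theorem 3.2.4]{dHF} for a version with a single sequence
$k_n$. Lo \cite{Lo} characterized the union of all domains of attraction by nine
statistics and asked how far this number can be reduced. For $\xi<1$, Corollary
\ref{cor:two} uses two. In risk management, exact equality of the mean excess
with a fixed quantile of the excess appears as constancy of the probability
equivalent level of VaR and ES. Assa, Lin and Wang \cite{ALW} found solutions of
that identity, which corresponds to $c=1$, outside the GPD family.

The analytic part of our problem is Mercerian. From the theorems of Drasin, Shea
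and Jordan \cite[Chapter 5]{BGT} and the ratio theorems of Bingham and Inoue
\cite{BI99,BI00} we take the idea of passing to a limit that solves a convolution
equation. We solve the equation by Carleman's method of one-sided transforms.
Theorems of that kind assume growth bounds and the absence of nonreal
characteristic roots on a critical line. Here the growth bounds must be extracted
from the sample, two real roots may compete, and the nonreal roots are the source
of the exception.

\subsection{Miscellany}
We fix one nondecreasing sequence $k=k_n\to\infty$ with $k/n\to0$, and write
$h=\log(1/p)$ and $t_n=\log(n/k)$. Since $t_n\to\infty$ and $t_{n+1}-t_n\le1/n$,
there are integers $n(x)\to\infty$ with
\begin{equation}\label{eq:dense}
 t_{n(x)}-x\to0\qquad\text{as }x\to\infty.
\end{equation}

Let $x_F$ be the right endpoint of $F$ and let $V(x)=F^{\leftarrow}(1-e^{-x})$,
$x>0$, be the left-continuous quantile function on the exponential scale. Define
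measures by $\mu[x,y)=V(y)-V(x)$ and $\nu(dy)=e^{-y}\mu(dy)$, and put
\[
 I(x):=\nu[x,\infty),\qquad m(x):=E\big[V(x+Y)-V(x)\big]=e^xI(x).
\]
For continuous $F$ we have $m(x)=M(V(x))$.

When $0<m<\infty$ we set $f_x(y):=m(x+y)/m(x)$. By Fubini's theorem,
\begin{equation}\label{eq:Q}
\begin{split}
 Q(x,u):=\frac{V(x+u)-V(x)}{m(x)}
 &=\frac1{I(x)}\int_{[x,x+u)}e^{y-x}\,\nu(dy)\\
 &=1-f_x(u)+\int_0^uf_x(y)\,dy .
\end{split}
\end{equation}
A \emph{profile} of $F$ is a pointwise limit $f:\mathbb R\to[0,\infty]$ of
functions $f_{x_j}$ with $x_j\to\infty$. As $e^{-y}f_x(y)$ is nonincreasing in $y$,
Helly's theorem shows that every sequence $x_j\to\infty$ has a subsequence
producing a profile. Moreover $f(0)=1$, the function $e^{-y}f(y)$ is nonincreasing,
and $f_{x_j}(y_j)\to f(y)$ whenever $y_j\to y$ and $f$ is continuous at $y$.

Recall that $F\in\MDA(\xi)$ iff $(V(x+y)-V(x))/A(x)\to(e^{\xi y}-1)/\xi$ for some
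positive function $A$ and all $y$. In that case $A(x+y)/A(x)\to e^{\xi y}$, and for
each $\epsilon>0$ the first ratio is $O(e^{(\xi^++\epsilon)y})$, uniformly in
$y\ge0$ and large $x$ \cite[Theorem 1.1.6 and Appendix B.2]{dHF}. If $\xi<1$,
dominated convergence gives $m\sim A/(1-\xi)$. With \eqref{eq:Q} for the reverse
implication, we obtain for $\xi<1$
\begin{equation}\label{eq:MDA}
 F\in\MDA(\xi)\iff 0<m<\infty\ \text{ and the only profile is }e^{\xi y}.
\end{equation}

\section{What if one point converges?}\label{sec:main}

We treat generic heights, the height $1$ and the height $c_*$ in turn. All three
cases need a passage from the random ratio $R_n$ to the nonrandom ratio $Q$. The
main point is that tightness of $R_n$ already gives the uniform integrability that
would otherwise require a moment assumption.

\begin{theorem}\label{thm:reduction}
Let $F$ be any distribution.

{\rm(i)} Suppose $R_n$ converges in distribution to a finite random variable. Then
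the limit is a constant $c>0$, we have $0<m<\infty$, and there are numbers $s_n,h_n$
with
\begin{equation}\label{eq:det}
 s_n-t_n\to0,\qquad h_n\to h,\qquad Q(s_n,h_n)\to1/c .
\end{equation}

{\rm(ii)} Suppose $0<m<\infty$ and $Q(x,u)\to1/c\in(0,\infty)$ as $x\to\infty$,
$u\to h$. Then $R_n\toP c$.
\end{theorem}

\begin{proof}
We may take $X_i=V(Z_i)$ with $Z_i$ iid standard exponential. Put $S_n=Z_{(k+1)}$
and $H_n=Z_{(l)}-S_n$. The differences $Z_{(i)}-S_n$, $i\le k$, are the order
statistics of iid standard exponentials $Y_1,\dots,Y_k$ independent of $S_n$. Also
$S_n-t_n\toP0$ and $H_n\toP h$. The denominator of $R_n$ is $\mu[S_n,S_n+H_n)$ and
the numerator is
\[
 M_n:=\frac1k\sum_{i=1}^k\mu[S_n,S_n+Y_i).
\]
Let $M_n^T\le M_n$ be the same average with $Y_i\wedge T$ in place of $Y_i$. Given
$S_n=s$, its summands have mean $m_T(s):=e^s\nu[s,s+T)$ and are at most
$e^Tm_T(s)$. Hence
\begin{equation}\label{eq:var}
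 \operatorname{Var}\big(M_n^T\mid S_n=s\big)\le e^Tm_T(s)^2/k .
\end{equation}

We claim that under either hypothesis there is $D>0$ such that
\begin{equation}\label{eq:decay}
 0<I(x+D)\le I(x)/2<\infty\qquad\text{for all large }x.
\end{equation}
In (ii) this follows from $Q(x,h)\le e^h(1-I(x+h)/I(x))$.

In (i), $I$ cannot vanish, since otherwise $P[R_n=\infty]\to1$. Choose $C\ge1$ with
$P[R_n\le C]\ge1/2$ for large $n$, and fix $T$. By \eqref{eq:var} and Chebyshev's
inequality, for large $n$ there is an outcome at which
\[
 R_n\le C,\qquad M_n\ge m_T(S_n)/2,\qquad H_n\le2h,\qquad|S_n-t_n|\le h .
\]
The value $s$ of $S_n$ at this outcome satisfies $\nu[s,s+T)\le C'\nu[s,s+2h)$,
where $C'=2Ce^{2h}$ does not depend on $T$. For large $x$, \eqref{eq:dense} lets us
take $t_n\in[x+h,x+2h]$, so that $s\in[x,x+3h]$. Adding $\nu[x,s)$ gives
\begin{equation}\label{eq:block}
 \nu[x,x+T)\le C'\nu[x,x+5h)\qquad\text{for }x\ge x_0(T).
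\end{equation}
Take an integer $N\ge2C'$, and let $D=5hN$ and $T=2D$. Cut $[x,x+D)$ into $N$
intervals of length $5h$. One of them, say $[x',x'+5h)$, has mass at most
$\nu[x,x+D)/N$. Since $[x+D,x+2D)\subset[x',x'+T)$, applying \eqref{eq:block} at $x'$
yields
\[
 \nu[x+D,x+2D)\le\tfrac12\nu[x,x+D),\qquad x\ge x_0(2D).
\]
Summing this over $x,x+D,x+2D,\dots$ proves \eqref{eq:decay}.

Now let $T$ be arbitrary again. By \eqref{eq:var} and \eqref{eq:decay}, for large $s$,
\[
 E\Big[\Big|\frac{M_n}{m(s)}-1\Big|\ \Big|\ S_n=s\Big]
 \le\sqrt{\frac{e^T}k}+\frac{2I(s+T)}{I(s)}
 \le\sqrt{\frac{e^T}k}+2^{1-\lfloor T/D\rfloor}.
\]
So $M_n/m(S_n)\toP1$, and
\begin{equation}\label{eq:RQ}
 1/R_n=(1+o_P(1))\,Q(S_n,H_n).
\end{equation}
This proves (ii).

For (i), we show that $Q(S_n,H_n)$ tends in probability to a finite constant along
some subsequence. If every profile vanishes on $(0,\infty)$, then by \eqref{eq:Q} it
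tends to $1$. Otherwise there are a profile $f=\lim f_{x_j}$ and a point $y>0$ such
that $f(y)>0$ and $f$ is continuous at $y$ and $y+h$. Along $n=n(x_j+y)$,
\[
 Q(S_n,H_n)\toP\frac1{f(y)}\Big(f(y)-f(y+h)+\int_y^{y+h}f\Big).
\]
By \eqref{eq:RQ}, the weak limit of $R_n$ is therefore a constant $c>0$. It follows
that $(S_n-t_n,H_n,Q(S_n,H_n))\toP(0,h,1/c)$ along the full sequence. Choosing a
suitable outcome for each $n$ gives \eqref{eq:det}.
\end{proof}

By (ii), \eqref{eq:Q} and \eqref{eq:MDA},
\begin{equation}\label{eq:direct}
 F\in\MDA(\xi),\ \xi<1\quad\Longrightarrow\quad R_n\toP c_p(\xi).
\end{equation}
In the other direction, suppose $R_n\toP c$ and let $f=\lim f_{x_j}$ be a profile.
Using \eqref{eq:det} along $n=n(x_j+y)$ in \eqref{eq:Q}, we find
\begin{equation}\label{eq:conv}
 af(y)+f(y+h)=\int_y^{y+h}f(s)\,ds,\qquad a:=\frac1c-1,
\end{equation}
provided $f$ is continuous at $y$ and $y+h$ and finite somewhere to the left of $y$.
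The function $e^{zy}$ solves \eqref{eq:conv} iff $z$ is a zero of the entire function
\begin{equation}\label{eq:Delta}
 \Delta(z):=a+e^{hz}-\int_0^he^{zs}\,ds=\frac{1+az-(1-z)e^{hz}}{z}.
\end{equation}
For real $\xi$ we have $\Delta(\xi)=1/c-(1-\xi)(e^{h\xi}-1)/\xi$. So the real zeros
are the solutions $\xi<1$ of $c_p(\xi)=c$. The function
$e^{-h\xi}\Delta'(\xi)=h-\int_0^hse^{-\xi(h-s)}ds$ has positive derivative and changes
sign. Thus on the real line $\Delta$ falls from $\Delta(-\infty)=a$ to a nondegenerate
minimum and then rises to $\infty$. It has exactly one real zero if $c\ge1$, and at
most two, counted with multiplicity, in every case.

\subsection{Generic case}

\begin{theorem}\label{thm:generic}
Let $F$ be any distribution and let $c\in(0,\infty)$, $c\notin\{1,c_*\}$. Then
$R_n\toP c$ iff $F\in\MDA(\xi)$ for some $\xi<1$ with $c_p(\xi)=c$.
\end{theorem}

In particular, $R_n(1/2)\toP1/\log2$ iff $F$ is in the Gumbel domain. When
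$c_p(\xi)=c$ has two solutions, the theorem says that the tail must settle on one of
them.

\begin{proof}
Sufficiency is \eqref{eq:direct}. Suppose $R_n\toP c$.

\emph{Step 1: a lower bound.} We show, using only $c\ne1$, that
\begin{equation}\label{eq:lower}
 \liminf_{x\to\infty}I(x+1)/I(x)>0 .
\end{equation}
For $0<\eta<h$ put $q_n=I(s_n+\eta)/I(s_n)$. By \eqref{eq:Q}, for large $n$,
\[
 1-q_n\le Q(s_n,h_n)\le e^\eta+e^{2h}q_n .
\]
If $c>1$, the left inequality gives $\liminf q_n>0$. If $c<1$, the right one does,
once $\eta$ is so small that $e^\eta<1/c$. For large $x$ there is an $s_n$ in
$[x-\eta/2,x]$, and then $I(x+\eta/2)/I(x)\ge q_n$. Iteration gives
\eqref{eq:lower}.

The remaining steps are valid for every $c$ once \eqref{eq:lower} is known. By
\eqref{eq:lower} and monotonicity of $I$, there is $K$ such that every profile satisfies
\begin{equation}\label{eq:bounds}
 K^{-1}e^{-K|y|}\le f(y)\le Ke^{K|y|},\qquad y\in\mathbb R .
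\end{equation}
Hence \eqref{eq:conv} holds for all real $y$ outside a countable set.

\emph{Step 2: transforms.} Call $g$ a \emph{solution} if it is measurable, satisfies
\eqref{eq:conv} almost everywhere, and $|g(y)|\le K'e^{K'|y|}$ for some $K'$. Set
\[
 W_g(z):=\int_0^hg(y)\Big(e^{z(h-y)}-\int_0^{h-y}e^{zs}\,ds\Big)dy,
 \qquad L_g:=W_g/\Delta .
\]
Multiplying \eqref{eq:conv} by $e^{-zy}$ and integrating over each half line gives
\begin{equation}\label{eq:laplace}
 L_g(z)=\begin{cases}
 \phantom{-}\int_0^\infty e^{-zy}g(y)\,dy,&\Re z>K',\\[3pt]
 -\int_{-\infty}^0e^{-zy}g(y)\,dy,&\Re z<-K'.\end{cases}
\end{equation}
We claim that
\begin{equation}\label{eq:unique}
 L_g\text{ entire}\quad\Longrightarrow\quad g=0\text{ almost everywhere.}
\end{equation}
Indeed, an entire quotient of entire functions of finite order has finite order. By
\eqref{eq:laplace}, $L_g$ is bounded on $|\Re z|\ge K'+1$, so by the
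Phragm\'en--Lindel\"of theorem it is bounded everywhere. It is therefore constant,
and it tends to $0$ as $z\to+\infty$. Uniqueness of Laplace transforms gives
\eqref{eq:unique}.

Let $f$ be a profile, and let $\sigma_+$ and $\sigma_-$ be the abscissae of convergence
of the first and second integrals in \eqref{eq:laplace}. They are finite by
\eqref{eq:bounds}. The Laplace transform of a positive function is singular at its
abscissa of convergence \cite[Chapter II, Theorem 5b]{Widder}. So $\sigma_\pm$ are poles
of $L_f$, and hence real zeros of $\Delta$. All poles of $L_f$ lie in
$\sigma_-\le\Re z\le\sigma_+$.

\emph{Step 3: one root is selected.} We show that there is a real zero $\xi$ of
$\Delta$ such that
\begin{equation}\label{eq:line}
 \text{for every profile $f$, all poles of $L_f$ lie on }\Re z=\xi .
\end{equation}
By Step 2 we need only consider the case of two simple real zeros $\xi_1<\xi_2$. We use
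a Lyapunov function, as is customary for asymptotically autonomous systems.

Put $\alpha_i(g)=W_g(\xi_i)/\Delta'(\xi_i)$ for any bounded measurable $g$ on $[0,h]$.
For a profile $f$, this is the residue of $L_f$ at $\xi_i$. Since $L_f>0$ on
$(\xi_2,\infty)$ and $L_f<0$ on $(-\infty,\xi_1)$, both residues are nonnegative. They
are not both zero, because $\sigma_+$ is a pole. By \eqref{eq:laplace},
$L_{f(y+\cdot)}(z)-e^{zy}L_f(z)$ is entire, so
$\alpha_i(f(y+\cdot))=e^{\xi_iy}\alpha_i(f)$ for $y\ge0$.

By bounded convergence along subsequences producing profiles,
\[
 \phi(x):=\frac{\alpha_2(f_x)}{\alpha_1(f_x)+\alpha_2(f_x)}
\]
is defined for large $x$ and has all its limit points in $[0,1]$. In the same way, if
$x_j\to\infty$, $\phi(x_j)\to u$ and $y_j\to y\ge0$, then
\begin{equation}\label{eq:flow}
 \phi(x_j+y_j)\to\Phi_y(u):=\frac{ue^{\xi_2y}}{(1-u)e^{\xi_1y}+ue^{\xi_2y}} .
\end{equation}
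The function $\Phi_y(u)$ is nondecreasing in both variables.

Suppose $0<\epsilon<\limsup\phi$. Since $\Phi_1(\epsilon)>\epsilon$, \eqref{eq:flow}
shows that for all large $x$, $\phi(x)\ge\epsilon$ implies $\phi(x+1)\ge\epsilon$. So
$\phi\ge\epsilon$ along some progression $x_0+\mathbb N$. For any $T$, every large $x$
exceeds a point of this progression by an amount in $[T,T+1]$. Thus
$\liminf\phi\ge\Phi_T(\epsilon)$, which tends to $1$ as $T\to\infty$.

We conclude that $\phi\to0$ or $\phi\to1$. In the first case $\alpha_2(f)=0$, and hence
$\sigma_-=\sigma_+=\xi_1$, for every profile. In the second, $\sigma_-=\sigma_+=\xi_2$ for
every profile. This proves \eqref{eq:line}.

\emph{Step 4: zeros on the line.} Put $r=1-\xi$. From $\Delta(\xi)=0$ we get
\[
 1+a\xi=re^{h\xi},\qquad ae^{-h\xi}=\int_0^he^{-\xi y}\,dy-1 .
\]
By \eqref{eq:Delta}, a point $\xi+i\tau$ with real $\tau\ne0$ is a zero of $\Delta$ iff
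\begin{equation}\label{eq:modulus}
 (r-i\tau)e^{ih\tau}=r+i\tau\Big(\int_0^he^{-\xi y}\,dy-1\Big).
\end{equation}
Comparing moduli, the bracket must be $\pm1$. The integral is positive, so it equals
$2$; that is, $\xi=\xi_*$.

\emph{Step 5: if $\xi\ne\xi_*$, then $F\in\MDA(\xi)$.} Let $f$ be a profile. By Steps 3
and 4, the only pole of $L_f$ is $\xi$. Its principal part is
$d/(z-\xi)+d'/(z-\xi)^2$, with $d'=0$ unless $\xi$ is a double zero. The function
$(d+d'y)e^{\xi y}$ is a solution whose transform is this principal part. By
\eqref{eq:unique} it equals $f$ almost everywhere, and then everywhere by monotonicity of
$e^{-y}f(y)$. Positivity forces $d'=0$, and $f(0)=1$ gives $d=1$. Now apply
\eqref{eq:MDA}.

Since $c\ne c_*$ implies $\xi\ne\xi_*$, the theorem follows.
\end{proof}

\subsection{Boundary case}
At height $1$ the bound \eqref{eq:lower} can fail. Say that $F$ has \emph{shape parameter
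$-\infty$} if $x_F<\infty$, the function $J:=x_F-V$ is positive, and $J(x+y)/J(x)\to0$ as
$x\to\infty$ for every $y>0$. An example is $1-F(x_F-s)=1/\log(1/s)$ for small $s$. By
comparison, $F\in\MDA(\xi)$ with $\xi<0$ means that this ratio tends to $e^{\xi y}$.

\begin{theorem}\label{thm:one}
Let $F$ be any distribution. Then $R_n\toP1$ iff $F$ has shape parameter $-\infty$ or
$F\in\MDA(\xi)$ for the unique real $\xi$ with $c_p(\xi)=1$.
\end{theorem}

\begin{proof}
We first show that $F$ has shape parameter $-\infty$ iff $0<m<\infty$ and every profile
vanishes on $(0,\infty)$. If the shape parameter is $-\infty$, then
$m(x)=J(x)-EJ(x+Y)\sim J(x)$, so the profiles vanish there. Conversely, if they do, then
$I(x+1)\le e^{-2}I(x)$ for large $x$, and so $f_x(y)\le e^{2-y}$ for $y\geq0$. Letting
$u\to\infty$ in \eqref{eq:Q} gives $J(x)/m(x)=1+\int_0^\infty f_x\to1$, so the shape
parameter is $-\infty$.

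In this situation $Q(x,u)\to1$ as $x\to\infty$, $u\to h$. Theorem
\ref{thm:reduction}(ii) and \eqref{eq:direct} now give sufficiency.

Suppose $R_n\toP1$ and some profile does not vanish on $(0,\infty)$. As $c_*<1$, Steps
2--5 above finish the proof once we have \eqref{eq:lower}. Here $a=0$, so every profile
satisfies $f(y+h)=\int_y^{y+h}f$ for $y>0$ outside a countable set, and by monotonicity
for all $y>0$. If $f$ does not vanish on $(0,\infty)$, it is positive on an interval to
the right of $0$. Taking $y$ small, and then $y=h/2$, we get
\begin{equation}\label{eq:harnack}
 f(h)>0,\qquad f(3h/2)\ge\int_{h/2}^hf\ge\kappa f(h),\qquad\kappa:=1-e^{-h/2}.
\end{equation}

Let $\rho(x)=m(x+h/2)/m(x)$. By \eqref{eq:harnack}, $\limsup\rho\ge\kappa$. Moreover, for
all large $x$, $\rho(x)\ge\kappa/2$ implies $\rho(x+h)\ge\kappa/2$. Otherwise some profile
would have $f(h/2)>0$ and $f(3h/2)\le\kappa f(h)/2$, contrary to \eqref{eq:harnack}. So
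$\rho\ge\kappa/2$ along a progression $x_0+h\mathbb N$. Every profile obtained along this
progression has $f(h)>0$, by \eqref{eq:harnack} again. Hence
\[
 \liminf_{j\to\infty}I(x_0+(j+1)h)/I(x_0+jh)>0,
\]
and \eqref{eq:lower} follows because $I$ is monotone.
\end{proof}

\subsection{Oscillatory case}
Now let $c=c_*$ and $r=1-\xi_*$, so that $a=e^{h\xi_*}=1/(1-2\xi_*)>0$. If $\xi_*\ne0$,
substitution in \eqref{eq:Delta} shows that the second real zero of $\Delta$ is $2\xi_*$.
If $\xi_*=0$, then $h=2$ and $0$ is a double zero.

For $\xi=\xi_*$, equation \eqref{eq:modulus} reads
\[
 \vartheta(\tau):=h\tau-2\arctan(\tau/r)\in2\pi\mathbb Z .
\]
With $v=\xi_*/r\in(-1,1)$ we have $hr=v^{-1}\log\frac{1+v}{1-v}\ge2$, the value at $v=0$
being $2$. So $\vartheta'(\tau)>0$ for $\tau\ne0$, and the zeros of $\Delta$ on the line
$\Re z=\xi_*$ are exactly
\[
 z_j:=\xi_*+i\tau_j,\qquad\tau_j:=\vartheta^{-1}(2\pi j),\qquad j\in\mathbb Z .
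\]
Here $\tau_{-j}=-\tau_j$, and
\begin{equation}\label{eq:tau}
 h\tau_j=(2j+1)\pi+O(1/j)\qquad\text{as }j\to+\infty .
\end{equation}

\begin{theorem}\label{thm:star}
{\rm(i)} Let $F$ be any distribution. Then $R_n\toP c_*$ iff either $F\in\MDA(2\xi_*)$, or
$0<m<\infty$ and every profile has the form
\begin{equation}\label{eq:series}
 f(y)=e^{\xi_*y}\sum_{j\in\mathbb Z}d_je^{i\tau_jy},\qquad\sum_j|d_j|<\infty .
\end{equation}

{\rm(ii)} Let $\epsilon_j,\theta_j$ be real with $0<\sum_{j\ge1}|\epsilon_j|<1$, and define
$F$ by
\[
 V(x)=\int_0^xe^{\xi_*s}\Big(1+\sum_{j\ge1}\epsilon_j\cos(\tau_js+\theta_j)\Big)ds .
\]
Then over every threshold in $[0,x_F)$ the mean excess is exactly $c_*$ times the
$(1-p)$-quantile of the excess, and $R_n\toP c_*$. However, $F$ lies in no maximal domain of
attraction.
\end{theorem}

\begin{proof}
(i) A profile of the form \eqref{eq:series} is continuous and satisfies \eqref{eq:conv} at
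$y=0$. If all profiles have this form, \eqref{eq:Q} gives $Q(x,u)\to1/c_*$ as $x\to\infty$,
$u\to h$. Sufficiency follows from Theorem \ref{thm:reduction}(ii) and \eqref{eq:direct}.

Suppose $R_n\toP c_*$. Since $c_*\ne1$, Steps 1--5 of the proof of Theorem
\ref{thm:generic} apply. If the zero $\xi$ in \eqref{eq:line} is not $\xi_*$, then
$F\in\MDA(2\xi_*)$. So assume $\xi=\xi_*$, and let $f$ be a profile.

The nonincreasing function $g(y)=e^{-y}f(y)$ satisfies, off a countable set,
\[
 ag(y)+e^hg(y+h)=e^{-y}\int_y^{y+h}f .
\]
The right side is locally Lipschitz, and both terms on the left are nonincreasing because
$a>0$. Hence $g$ and $f$ are locally Lipschitz, and \eqref{eq:conv} holds everywhere.

Differentiating \eqref{eq:Delta} and using $e^{hz_j}=a(r+i\tau_j)/(r-i\tau_j)$, we get for
$j\ne0$
\[
 \Delta'(z_j)=-a\,\vartheta'(\tau_j)\,(r+i\tau_j)/z_j .
\]
These numbers are nonzero and tend to $-ah$. So for $j\ne0$, $L_f$ has at most a simple pole
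at $z_j$, with residue $d_j=W_f(z_j)/\Delta'(z_j)$. Integration by parts gives
\[
 zW_f(z)=\Big(1-\frac1z\Big)\Big(e^{hz}f(0)-f(h)+\int_0^hf'(y)e^{z(h-y)}\,dy\Big)
 +\int_0^hf .
\]
By \eqref{eq:tau}, $e^{hz_j}=-a+O(1/j)$ as $j\to+\infty$, and by \eqref{eq:conv},
$af(0)+f(h)=\int_0^hf$. Therefore
\[
 z_jW_f(z_j)=-a\int_0^hf'(y)e^{-\xi_*y}e^{-i(2j+1)\pi y/h}\,dy+O(1/j).
\]
Bessel's inequality shows that $\sum_{j\ge1}j^2|d_j|^2<\infty$. Since
$d_{-j}=\overline{d_j}$, the Cauchy--Schwarz inequality gives $\sum_{j\neq0}|d_j|<\infty$.

Let $d_0/(z-\xi_*)+d'/(z-\xi_*)^2$ be the principal part of $L_f$ at $\xi_*$. Then
\[
 \tilde f(y):=d'ye^{\xi_*y}+\sum_{j\in\mathbb Z}d_je^{z_jy}
\]
is a solution, and $L_{\tilde f}(z)=d'/(z-\xi_*)^2+\sum_jd_j/(z-z_j)$ has the same principal
parts as $L_f$. By \eqref{eq:unique} and continuity, $f=\tilde f$. As
$\sum_jd_je^{i\tau_jy}$ is bounded and $f>0$ on $\mathbb R$, we must have $d'=0$. This proves
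\eqref{eq:series}.

(ii) The function $V$ is continuous and strictly increasing, so it defines a continuous $F$.
Write $V'(s)=\sum_{j\in\mathbb Z}b_je^{z_js}$. Then
\[
 m(x)=\int_0^\infty e^{-y}V'(x+y)\,dy=\sum_j\frac{b_j}{1-z_j}\,e^{z_jx}.
\]
This function satisfies \eqref{eq:conv}, so $Q(x,h)=1/c_*$ for all $x\ge0$ by \eqref{eq:Q}.
That is the asserted identity. Both $V'(x)$ and $m(x)$ lie between positive multiples of
$e^{\xi_*x}$. Hence $Q(x,u)\to1/c_*$ as $u\to h$, uniformly in $x$, and $R_n\toP c_*$.

Suppose $F\in\MDA(\xi)$. Since $\xi_*<1/2$, we have $V(x)=O(e^{x/2})$, and so $\xi<1$. The
function $w(x)=e^{-\xi_*x}m(x)$ is almost periodic and bounded away from $0$ and $\infty$.
Thus \eqref{eq:MDA} forces $\xi=\xi_*$ and $w(x+y)-w(x)\to0$ as $x\to\infty$, for each $y$. An
almost periodic function tending to zero vanishes identically, so $w$ is constant. This
contradicts $\sum|\epsilon_j|>0$.
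\end{proof}

By \eqref{eq:star}, $\xi_*$ increases strictly from $-\infty$ to $1/2$ as $p$ decreases from
$1$ to $0$. Each GPD of finite variance therefore has oscillating imitators for exactly one
choice of unit, namely $p=(1-2\xi)^{1/\xi}$, and a GPD with $1/2\le\xi<1$ has none. It follows
that measuring the same point in two different units always suffices. No arithmetic condition
on the pair is needed.

\begin{corollary}\label{cor:two}
Let $F$ be any distribution and let $p\ne q$ lie in $(0,1)$. Then $F\in\MDA(\xi)$ for some
$\xi<1$ iff $(R_n(p),R_n(q))$ converges in distribution to a finite limit other than the
constant $(1,1)$.
\end{corollary}

\begin{proof}
The equation $c_p(\xi)=1$ is equivalent to $\int_0^{\log(1/p)}e^{-\xi y}dy=1$, which cannot
hold for two values of $p$. So necessity follows from \eqref{eq:direct}.

Conversely, suppose the pair converges to such a limit and $F$ is in no $\MDA(\xi)$ with
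$\xi<1$. The shape parameter is not $-\infty$, since the limit would then be $(1,1)$. By
Theorems \ref{thm:reduction}--\ref{thm:star}, any profile can be written as
\[
 f(y)=e^{\xi_*(p)y}w_1(y)=e^{\xi_*(q)y}w_2(y)
\]
with $w_1,w_2$ almost periodic. Since $\xi_*(p)\ne\xi_*(q)$, one of $w_1,w_2$ tends to zero at
$+\infty$ and hence vanishes. This contradicts $f(0)=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALW} H. Assa, L. Lin and R. Wang, Calibrating distribution models from PELVE,
arXiv:2204.08882.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation},
Cambridge University Press, 1987.

\bibitem{BI99} N. H. Bingham and A. Inoue, Ratio Mercerian theorems with applications to
Hankel and Fourier transforms, \emph{Proc. London Math. Soc.} 79 (1999), 626--648.

\bibitem{BI00} N. H. Bingham and A. Inoue, Tauberian and Mercerian theorems for systems of
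kernels, \emph{J. Math. Anal. Appl.} 252 (2000), 177--197.

\bibitem{DG} B. Das and S. Ghosh, Detecting tail behavior: mean excess plots with confidence
bounds, \emph{Extremes} 19 (2016), 325--349.

\bibitem{GR10} S. Ghosh and S. I. Resnick, A discussion on mean excess plots,
\emph{Stochastic Process. Appl.} 120 (2010), 1492--1517.

\bibitem{GR11} S. Ghosh and S. I. Resnick, When does the mean excess plot look linear?,
\emph{Stoch. Models} 27 (2011), 705--722.

\bibitem{dHF} L. de Haan and A. Ferreira, \emph{Extreme Value Theory: An Introduction},
Springer, 2006.

\bibitem{Lo} G. S. Lo, How many statistics are needed to characterize the univariate extremes,
arXiv:1201.5962.

\bibitem{Mason} D. M. Mason, Laws of large numbers for sums of extreme values,
\emph{Ann. Probab.} 10 (1982), 754--764.

\bibitem{Widder} D. V. Widder, \emph{The Laplace Transform}, Princeton University Press, 1941.

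\end{thebibliography}
\end{document}
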